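# Label consistency from covariances in overfitted high-dimensional k-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the minimizer of the k-means cost with $L$ clusters approximately refines the true labels of a high-dimensional Gaussian mixture. The mixture has a fixed number of components with comparable weights, and its covariances have equal traces and comparable Frobenius norms. We assume $L\to\infty$ and $\log^5L\ll n/L\ll D/\log^5L$, where $n$ is the sample size and $D$ the effective dimension. In this regime, k-means acts as an entropy-regularized clustering of the means *and the covariance matrices* of the components. This gives a necessary and sufficient condition for label consistency. For two components it also gives the exact limit of the misclassification rate, which has a phase transition. In particular, overfitted k-means separates clusters with identical means, including intersecting subspaces. The effect comes from fitting the noise: for two subspaces sharing half of their dimensions, consistency is lost once $n/L\gg D\log L$. The results concern exact and additively approximate minimizers; we do not show that these can be found in polynomial time.

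## 1 Introduction

Suppose that points $x_1,\dots,x_n\in\mathbb R^d$ carry unobserved true labels $z_i\in[K]:=\{1,\dots,K\}$. A label vector $y\in[L]^n$ divides the sample into cells $S_\ell=\{i:y_i=\ell\}$ with centroids $\bar x_\ell$. The k-means problem is to minimize

$$W(y)=\sum_{\ell=1}^L\sum_{i\in S_\ell}\|x_i-\bar x_\ell\|^2. \tag{1}$$

The problem is *overfitted* when $L>K$. A solution is then label consistent if, up to a vanishing fraction of the points, every cell lies inside one true cluster.

Zhang and Amini [16] introduced this notion. They proved that any constant-factor approximation to (1) is label consistent when the distance between suitable centers of different clusters is much larger than the distance from the data to those centers. They also showed that overfitting can help: by covering disjoint low-dimensional manifolds with many centers, k-means separates them even when their means coincide. The covering argument needs a number of centers exponential in the intrinsic dimension. It leaves open whether overfitting has any such benefit for high-dimensional clusters.

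Other work on label recovery by k-means and its relaxations takes $L=K$ and relies on separated means [4, 7, 12]. There the covariances enter only as a noise level. When means and traces coincide, all pairwise squared distances have the same expectation, so it is natural to expect (1) to be uninformative. Existing methods for this situation are designed for it, for example through a nonlinear kernel [3] or a subspace model [8, 15].

We show that the ordinary k-means cost, once overfitted, detects differences in covariance. We consider Gaussian clusters with equal traces, comparable weights and comparable Frobenius norms, and cells whose average size is large but below the effective dimension (Assumption 1). Label consistency is then governed by

$$\Lambda_{jk}=\sqrt{\frac{n\log L}{L}}\;\frac{\|\mu_j-\mu_k\|^2}{F}+\log L\;\frac{\|\Sigma_j-\Sigma_k\|_F^2}{F^2}, \tag{2}$$

where $F^2$ is the weighted average of the $\|\Sigma_k\|_F^2$. Extra centers weaken the first term and strengthen the second. The k-means minimizer is label consistent if and only if every $\Lambda_{jk}$, $j\neq k$, diverges. For two balanced clusters, it asymptotically beats random guessing exactly when the limit of $\Lambda_{12}$ exceeds 2.

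The mechanism is as follows. In high dimension, k-means lowers its cost by collecting points whose noise vectors happen to align. The inner product of noise vectors from clusters $j$ and $k$ has variance $\operatorname{tr}(\Sigma_j\Sigma_k)$, so chance alignments are on average stronger within clusters. On the other hand, there are more mixed partitions to choose from. Theorem 1 computes the balance between these effects. The phenomenon is absent from the classical large-sample theory [13], and Proposition 1 shows that more data can destroy it.

The proof is a second moment argument over partitions, in the tradition of Achlioptas and Naor [1]. We borrow the restriction to evenly spread configurations from [2], and the use of concentration to amplify a small probability from Frieze [5]. Related estimates for a single submatrix with independent entries appear in [6]. Jagannath, Ko and Sen [9] give a Parisi-type formula for optimal partitions with independent, inhomogeneous weights and a fixed number of parts. Here the weights are dependent, the number of parts grows, and the composition of the parts is read from an explicit second-order term. The limiting functional resembles that of deterministic annealing [14], although (1) contains no entropy penalty.

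**Notation.** All model parameters except $K$ may depend on $n$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one". The letters $c,C$ denote positive constants independent of $n$. Logarithms are natural, and $\mathsf h$ is the binary entropy function. Sums over cells omit empty cells.

## 2 Main Results

The labels $z_i$ are deterministic, and

$$x_i=\mu_{z_i}+e_i,\qquad e_i\sim N(0,\Sigma_{z_i})\ \text{independently}.$$

Cluster $k$ has $n_k=n\pi_k$ points, and $\pi_{\min}=\min_k\pi_k$. Put

$$F^2=\sum_k\pi_k\|\Sigma_k\|_F^2,\qquad \gamma_k=\frac{\|\Sigma_k\|_F^2}{F^2},\qquad \sigma^2=\max_k\|\Sigma_k\|_{\rm op},\qquad D=\frac{F^2}{\sigma^4},$$

$$m=n/L,\qquad R=\log L,\qquad T=F/\sqrt{mR}.$$

We call $D$ the effective dimension. Let $\Lambda=\min_{j\ne k}\Lambda_{jk}$.

**Assumption 1.**

*(a) $K\ge2$ is fixed, and all $\pi_k$ and $\gamma_k$ are bounded away from zero.*

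*(b) All $\Sigma_k$ have the same trace $\tau$.*

*(c) $L\to\infty$ and $R^5\ll m\ll D/R^5$.*

The means are unrestricted, and the covariances may be singular and need not commute. If $D\gtrsim n$, then $L$ may grow arbitrarily slowly. More generally, some $L=o(n)$ satisfies (c) whenever $D\gg\log^{10}n$. For centered clusters, Section 3.1 removes (b) by normalizing the data.

**Definition 1** ([16])**.** The misclassification rate of $y\in[L]^n$ is
$$\mathrm{Miss}(z,y)=\min_\omega\frac1n\sum_i1\{z_i\ne\omega(y_i)\},$$
where $\omega$ runs over the surjections from $[L]$ to $[K]$.

**Definition 2.** The optimality gap of $y$ is $\mathrm{gap}(y)=(W(y)-\min W)/(nT)$.

### 2.1 A variational principle

Let $s_\ell=|S_\ell|$, and let $n_{\ell k}$ count the points of cluster $k$ in $S_\ell$. The *composition* of the cell is the probability vector $w_\ell=(n_{\ell k}/s_\ell)_{k\le K}$. Define

$$f(w)=\sum_{j<k}\Lambda_{jk}w_jw_k+\sum_k\gamma_kw_k\log w_k,\qquad \mathcal F(y)=\sum_\ell\frac{s_\ell}{n}f(w_\ell).$$

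The first part of $\mathcal F$ is a per-point k-means cost in which $x_i$ is replaced by the noiseless point $(\mu_{z_i}/\sqrt T,\ \sqrt R\,\Sigma_{z_i}/F)$. The second part rewards mixing. Let $f_*$ be the lower convex envelope of $f$ at $\pi$, that is,

$$f_*=\min\Big\{\sum_ap_af(w_a):\ p_a\ge0,\ \sum_ap_aw_a=\pi\Big\}, \tag{3}$$

where the $w_a$ are finitely many probability vectors.

**Theorem 1** (Variational principle)**.** *Let Assumption 1 hold, and set*
$$B_0=L\tau+nT\Big(2R+\sum_k\pi_k\gamma_k\log(\pi_k\gamma_k)\Big).$$
*There is a deterministic sequence $\epsilon_n\to0$ such that w.h.p.*

$$\Big|\min W-\Big(\sum_i\|e_i\|^2-B_0+nTf_*\Big)\Big|\le\epsilon_n\,nT, \tag{4}$$

*and, simultaneously for all $y\in[L]^n$,*

$$f_*\le\mathcal F(y)\le f_*+(1+\epsilon_n)\,\mathrm{gap}(y)+\epsilon_n. \tag{5}$$

Thus the compositions of the optimal cells asymptotically solve the deterministic problem (3).

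### 2.2 Label recovery

**Theorem 2** (Consistency)**.** *Let Assumption 1 hold.*

*(a) W.h.p., every $y\in[L]^n$ satisfies*
$$\mathrm{Miss}(z,y)\le(2+o(1))\,\frac{\log(1/\pi_{\min})+\mathrm{gap}(y)}{\Lambda}+\frac KL .$$

*(b) If $\Lambda$ stays bounded, there is $c_0>0$ such that w.h.p. every $y$ with $\mathrm{gap}(y)\le c_0$ has $\mathrm{Miss}(z,y)\ge c_0$.*

*In particular, a minimizer $\widehat z$ of (1) has $\mathrm{Miss}(z,\widehat z)\to0$ in probability if and only if $\Lambda\to\infty$.*

For $\lambda\ge0$, let $u(\lambda)$ be the smallest solution in $(0,1/2]$ of
$$\log\frac{1-u}{u}=\lambda(1-2u).$$
It equals $1/2$ for $\lambda\le2$, is smaller than $1/2$ for $\lambda>2$, and is asymptotic to $e^{-\lambda}$ for large $\lambda$.

**Theorem 3** (Exact misclassification rate)**.** *Let Assumption 1 hold with $K=2$, $\pi_{\min}\to p$ and $\Lambda\to\lambda<\infty$. If $\mathrm{gap}(\widehat z)\to0$ in probability, then*
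$$\mathrm{Miss}(z,\widehat z)\to\min\{p,\ u(\lambda)\}\quad\text{in probability}.$$

**Example 1** (Spherical clusters)**.** Let $\Sigma_k=I_d$, so that $D=d$, and let $\delta$ be the minimum distance between the means. Under Assumption 1, k-means is label consistent exactly when
$$\delta^2\gg\sqrt{\frac{dL}{n\log L}}.$$
The bound of [16, Theorem 2], which covers all constant-factor approximations, requires $\delta^2\gg d$. □

**Remark 1.** An additive gap is needed here. If all means coincide, (4) shows that every label vector is within a factor $1+o(1)$ of optimal. The tolerance in Theorem 2 is nevertheless a constant fraction of the available improvement. Suppose that the means coincide and $\|\Sigma_j-\Sigma_k\|_F\ge\rho F$ for all $j\ne k$, with $\rho>0$ fixed. A partition into $L$ nonempty cells chosen without seeing the data has gap $(2+o_P(1))R$. Any algorithm that achieves a fraction $1-\varepsilon$ of the optimal improvement over such a partition has $\mathrm{Miss}\le4\varepsilon/\rho^2+o_P(1)$.

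## 3 Overfitting when the centers coincide

### 3.1 Mixtures of elliptical distributions

Assumption 1(b) cannot simply be dropped. Take zero means, $\Sigma_1=2I_d$ and $\Sigma_2=I_d$, and let $d\to\infty$ with $L<n_1$ and $n$ fixed. The optimum then maximizes $\sum_\ell w_{\ell1}$, so it consists of $L-1$ singletons and one cell with everything else. Scaling the observations to unit length removes this obstruction. It also makes their radial distribution irrelevant.

**Corollary 1.** *Let $x_i=r_i\Gamma_{z_i}^{1/2}\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors and the $r_i$ are arbitrary positive random variables. Put $\mu_k=0$ and $\Sigma_k=\Gamma_k/\operatorname{tr}\Gamma_k$, and suppose that Assumption 1(a) and (c) hold. Then (5) and Theorems 2 and 3 hold for k-means applied to the points $x_i/\|x_i\|$.*

### 3.2 Mixtures of subspaces

Let $P_1,\dots,P_K$ be orthogonal projections of rank $r$. Their normalized affinities [15] are given by $\mathrm{aff}_{jk}^2=\operatorname{tr}(P_jP_k)/r$. Let $\mathrm{aff}=\max_{j\ne k}\mathrm{aff}_{jk}$. For $\Sigma_k=P_k$ or $\Sigma_k=P_k/r$, we have $D=r$, $\gamma_k=1$ and $\Lambda=2(1-\mathrm{aff}^2)R$. The preceding results therefore give the following.

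**Corollary 2.** *Let the clusters be $N(0,P_k)$, or let them be uniform on the unit spheres of the ranges of the $P_k$. Suppose that $K$ is fixed, $\pi_{\min}\ge c$, $L\to\infty$ and $\log^5L\ll n/L\ll r/\log^5L$. Then the k-means minimizer is label consistent if and only if*
$$(1-\mathrm{aff}^2)\log L\to\infty.$$
*For two balanced clusters with $(1-\mathrm{aff}^2)\log L\to a<\infty$, the misclassification rate tends to $u(2a)$, which is below $1/2$ exactly when $a>1$.*

The subspaces may share any fixed fraction of their dimensions short of all of them. For comparison, [16, Proposition 3] needs disjoint manifolds, and it gives $L=o(n)$ only when the power in the cost exceeds their dimension. Its conclusion is a perfect refinement, whereas ours is approximate.

The requirement that $L$ exceed $n/r$ is sharp up to logarithms.

**Proposition 1.** *Let two clusters of equal size be $N(0,P_1)$ and $N(0,P_2)$, where the ranges of $P_1$ and $P_2$ intersect in dimension at least $r/2$. If $L\to\infty$, $r\gg\log^2L$ and $n/L\gg r\log L$, then w.h.p. every k-means minimizer has $\mathrm{Miss}\ge0.07$.*

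For example, let the intersection have dimension $r/2$, with the remaining directions orthogonal, and let $r\gg\log^{10}L$. With the same distributions and the same $L$, k-means is consistent at the sample sizes of Corollary 2 and inconsistent at the larger ones of Proposition 1.

## 4 Proofs

Assumption 1 is in force. It implies

$$\eta:=\sigma^2/T=\sqrt{mR/D}=o(R^{-2}). \tag{6}$$

For a nonempty $S\subset[n]$, put

$$\Sigma_S=\frac1{|S|}\sum_{i\in S}\Sigma_{z_i},\qquad F_S=\|\Sigma_S\|_F,\qquad g_S=\frac{F_S^2}{F^2},\qquad U_S=\frac1{|S|}\Big\|\sum_{i\in S}e_i\Big\|^2-\tau .$$

Since $\operatorname{tr}(\Sigma_j\Sigma_k)\ge0$, we have $c\le g_S\le C$. A subscript $\ell$ stands for $S_\ell$. Define

$$B(y)=\sum_\ell(\tau+U_\ell),\qquad H(y)=\frac1n\sum_i\gamma_{z_i}\log\frac1{w_{y_iz_i}},$$

$$v(y)=\frac1{nF^2}\sum_i\|\Sigma_{z_i}-\Sigma_{S_{y_i}}\|_F^2=1-\frac1n\sum_\ell s_\ell g_\ell,\qquad V_\mu(y)=\frac1{nT}\sum_i\|\mu_{z_i}-\bar\mu_{y_i}\|^2,$$

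where $\bar\mu_\ell=\sum_kw_{\ell k}\mu_k$. With $V=V_\mu+Rv$, we have $\mathcal F=V-H$.

The average of $1/w_{y_ik}$ over cluster $k$ is at most $1/\pi_k$, and $\sum_k\pi_k\gamma_k=1$. Jensen's inequality therefore gives $0\le H\le\log(1/\pi_{\min})$. The same bound applies to the decompositions in (3). As $f$ vanishes at pure compositions, $-\log(1/\pi_{\min})\le f_*\le0$.

We use three lemmas, proved in Appendix B. The $o(1)$ terms in them do not depend on $y$.

**Lemma 1.** *W.h.p., for all $y$,*
$$W(y)=\sum_i\|e_i\|^2-B(y)+nT\big[(1+o(1))V_\mu(y)+o(1)\big].$$

**Lemma 2.** *W.h.p., for all $y$,*
$$B(y)\le B_0+nT\big[H(y)-(1-o(1))Rv(y)+o(1)\big].$$

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. W.h.p. there is $y\in[L]^n$ with $\mathcal F(y)\le f_*+2\varepsilon$ and*
$$B(y)\ge B_0+nT\big[H(y)-Rv(y)-2\varepsilon\big].$$

*Proof of Theorem 1.* Write $\widetilde W(y)=(W(y)-\sum_i\|e_i\|^2+B_0)/(nT)$. By Lemmas 1 and 2 and the boundedness of $H$,
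$$\widetilde W(y)\ge(1-o(1))\mathcal F(y)-o(1)\quad\text{for all }y.$$
Also $\mathcal F(y)\ge f_*$ by (3). The vector in Lemma 3 has bounded $V$, so Lemma 1 gives $\min\widetilde W\le f_*+5\varepsilon$ w.h.p. Letting $\varepsilon$ decrease slowly proves (4). Substituting $\widetilde W(y)=\min\widetilde W+\mathrm{gap}(y)$ in the last display proves (5). □

*Proof of Theorem 2.* Let $\mathrm{Miss}_0=\sum_\ell(s_\ell/n)(1-\max_kw_{\ell k})$ be the error of majority vote within cells. Reassigning the $K$ least used labels makes this rule surjective, so
$$\mathrm{Miss}_0\le\mathrm{Miss}\le\mathrm{Miss}_0+K/L.$$
Since $\sum_{j<k}w_jw_k\ge(1-\max_kw_k)/2$, we have $\mathrm{Miss}_0\le2V/\Lambda$. Part (a) follows from $V=\mathcal F+H$, (5) and $f_*\le0$.

For (b), take $j\neq k$ with $\Lambda_{jk}\le C$. In (3), give weight $\pi_{\min}$ to the composition with $w_j=1-u$ and $w_k=u$, and use pure compositions for the rest. This yields
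$$f_*\le\pi_{\min}(Cu+cu\log u)\le-c_1<0$$
for a small constant $u$. By (5), $\mathrm{gap}(y)\le c_1/4$ implies $H(y)\ge c_1/2$. Fano's inequality gives $H(y)\le C[\mathsf h(\mathrm{Miss})+\mathrm{Miss}\cdot\log K]$, so $\mathrm{Miss}$ is bounded away from zero. The last assertion follows from (a), and from (b) applied to subsequences. □

*Proof of Theorem 3.* Since $\Lambda$ is bounded, $\|\Sigma_1-\Sigma_2\|_F=o(F)$ and $\gamma_k\to1$. Identify a composition with the proportion $u$ of the smaller cluster. Then $f$ converges uniformly to
$$f_\lambda(u)=\lambda u(1-u)-\mathsf h(u).$$
This function is symmetric about $1/2$, and $f_\lambda''$ is strictly decreasing on $(0,1/2]$. Hence its global minimizers are $u(\lambda)$ and $1-u(\lambda)$, and it is strictly convex and decreasing on $[0,u(\lambda)]$.

Let $u_0=\min\{p,u(\lambda)\}$, and let $l$ be the tangent line to $f_\lambda$ at $u_0$. Then $l\le f_\lambda$, with equality only at points where $\min(u,1-u)=u_0$. Moreover $p$ is a convex combination of contact points, so $f_*\to l(p)$.

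The probability measure $\nu=\sum_\ell(s_\ell/n)\delta_{w_\ell}$ has mean $p+o(1)$. By (5), $\int(f_\lambda-l)\,d\nu\to0$ in probability. Thus $\nu$ concentrates near the contact points, and $\mathrm{Miss}_0=\int\min(u,1-u)\,d\nu\to u_0$. □

# Appendix

## A Discussion

Our results describe the k-means objective. Lloyd's algorithm can stall far from the optimum in high dimension [11], and we do not know whether an efficient algorithm attains $\mathrm{gap}=o(\Lambda)$ when the means coincide. We also do not identify the rate at which the error vanishes when $\Lambda\to\infty$, or the threshold for a perfect refinement. The powers of $\log L$ in Assumption 1 have not been optimized.

## B Proofs of the lemmas

We use two standard facts. First, $|S|^{-1/2}\sum_{i\in S}e_i\sim N(0,\Sigma_S)$, so [10, Lemma 1] gives, for $x>0$,

$$\mathbb P(U_S\ge2F_S\sqrt x+2\sigma^2x)\le e^{-x},\qquad \mathbb P(U_S\le-2F_S\sqrt x)\le e^{-x}. \tag{7}$$

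Second, write $e_i=\Sigma_{z_i}^{1/2}\zeta_i$, with $\zeta=(\zeta_i)$ standard Gaussian in $\mathbb R^{nd}$. If $X=\zeta^\top M\zeta-\operatorname{tr}M$, where $M$ is symmetric and $\|M\|_{\rm op}\le1/4$, diagonalization gives

$$\log\mathbb Ee^X=\tfrac12\operatorname{Var}(X)\,\big(1+O(\|M\|_{\rm op})\big). \tag{8}$$

Each $U_S$ has this form, with a positive semidefinite matrix whose nonzero eigenvalues are those of $\Sigma_S$.

### B.1 Proof of Lemma 1

Expanding (1),
$$W(y)=\sum_i\|e_i\|^2-B(y)+nTV_\mu(y)+2\sum_i\langle\mu_{z_i}-\bar\mu_{y_i},e_i\rangle .$$
Let $\Pi$ project onto the span of the means. The last term is at most
$$\sqrt\eta\,nTV_\mu(y)+\eta^{-1/2}\sum_i\|\Pi e_i\|^2$$
in absolute value. Since $\mathbb E\sum_i\|\Pi e_i\|^2\le nK\sigma^2=K\eta\,nT$, Markov's inequality finishes the proof. □

### B.2 Proof of Lemma 2

Define $I_S\ge0$ by $2F_S\sqrt{I_S}+2\sigma^2I_S=\max(U_S,0)$. By (7), $I_S$ is stochastically dominated by a standard exponential variable. These variables are independent for disjoint sets. Put
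$$E_\ell=\sum_kn_{\ell k}\log(n_k/n_{\ell k}).$$

Allow an extra label $0$. We claim that w.h.p., for all $y\in\{0,1,\dots,L\}^n$,

$$\sum_{\ell\ge1}I_\ell\le\sum_{\ell\ge0}E_\ell+o(n). \tag{9}$$

There are at most $(e(m+1))^{KL}$ tables $(n_{\ell k})$, and at most $\exp(\sum_{\ell\ge0}E_\ell)$ label vectors have a given table. Also $\mathbb E\exp((1-R^{-2})I_S)\le R^2$. A union bound shows that, with probability at least $1-e^{-L}$,
$$(1-R^{-2})\sum_{\ell\ge1}I_\ell\le\sum_{\ell\ge0}E_\ell+O(L\log m)\quad\text{for all }y.$$
As $\sum_{\ell\ge0}E_\ell\le n\log(L+1)$, this proves (9).

Now take $y\in[L]^n$ and write $v=v(y)$. We have
$$2F_\ell\sqrt{I_\ell}=2T\sqrt{mR\,g_\ell I_\ell}\le T(mR+g_\ell I_\ell).$$
By (6) and (9), $\sigma^2\sum_\ell I_\ell=o(nT)$. Hence

$$B(y)\le L\tau+nTR+T\sum_\ell g_\ell I_\ell+o(nT). \tag{10}$$

Since $|g_{y_i}-\gamma_{z_i}|\le C\|\Sigma_{S_{y_i}}-\Sigma_{z_i}\|_F/F$, we also have

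$$\sum_i(g_{y_i}-\gamma_{z_i})^2\le Cnv. \tag{11}$$

For $u\ge0$, let $G_k(u)$ be the fraction of cluster $k$ lying in cells with $g_\ell\le u$. Give all these cells the label $0$. Then (9) yields
$$\sum_{\ell:\,g_\ell>u}(I_\ell-E_\ell)\le\sum_kn_kG_k(u)\log\frac1{G_k(u)}+o(n).$$
Now $G\log(1/G)\le\sqrt{\min(G,1-G)}$ on $[0,1]$, and (11) gives
$$\int_0^\infty\min(G_k,1-G_k)\,du\le\frac1{n_k}\sum_{i:z_i=k}|g_{y_i}-\gamma_k|\le C\sqrt v.$$
Integrating over $u\in[0,C]$ and using Cauchy–Schwarz,

$$\sum_\ell g_\ell I_\ell\le\sum_\ell g_\ell E_\ell+Cnv^{1/4}+o(n). \tag{12}$$

Next,
$$E_\ell=s_\ell\log\frac n{s_\ell}+\sum_kn_{\ell k}\log\frac{\pi_k}{w_{\ell k}},\qquad \log\frac n{s_\ell}\le R+\log g_\ell+\frac m{s_\ell g_\ell}-1 .$$
Together with $\sum_\ell s_\ell g_\ell=n(1-v)$, these give
$$\sum_\ell g_\ell E_\ell\le nR(1-v)+nv+\sum_ig_{y_i}\log\frac{\pi_{z_i}g_{y_i}}{w_{y_iz_i}}.$$
Replacing $g_{y_i}$ by $\gamma_{z_i}$ changes the last sum by at most $Cn\sqrt v$. This follows from (11), Cauchy–Schwarz and $\sum_i\log^2w_{y_iz_i}\le Kn$. After the replacement, the sum equals
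$$n\Big[\sum_k\pi_k\gamma_k\log(\pi_k\gamma_k)+H(y)\Big].$$
Insert these bounds in (12) and (10). The error terms are absorbed because $v\le\sqrt v\le v^{1/4}\le R^{-1/4}(1+Rv)$. □

### B.3 Proof of Lemma 3

Constants in this proof may depend on $\varepsilon$.

**Step 1: choice of the table.** By Carathéodory's theorem, (3) has a minimizer with at most $K+1$ compositions. View it as a table with entries $p_aw_{ak}$. For a small constant $\varepsilon'>0$, multiply the table by $1-\varepsilon'$, delete the entries below $\varepsilon'$, and put the missing mass of each cluster in a new pure row.

Removing mass from a row cannot increase its within-row sum of squares, so $V$ does not increase. The entropy term is uniformly continuous in the entries. We therefore obtain a decomposition $(p_a,w_a)$ with at most $2K+1$ rows, objective at most $f_*+\varepsilon$, and all nonzero entries at least $c$. Its $V$ is bounded, so

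$$\Lambda_{jk}\le C\quad\text{whenever clusters }j,k\text{ share a row}. \tag{13}$$

Let $g_a=\|\sum_kw_{ak}\Sigma_k\|_F^2/F^2$ and $v=1-\sum_ap_ag_a=O(1/R)$. Give row $a$
$$L_a=\big\lfloor(L-K)p_ag_a/(1-v)\big\rfloor$$
*main cells*. Each has $\lfloor np_aw_{ak}/L_a\rfloor-1$ places for cluster $k$ if $w_{ak}>0$, and none otherwise.

Between $K$ and $3K+1$ labels remain, as do between $cL$ and $2L$ points of each cluster. Choose the leftover points in advance and divide them into nonempty pure cells using all remaining labels. These cells have $U_S=O_P(F)=o_P(nT)$.

Let $\mathcal Y$ be the set of label vectors obtained by filling the main cells. All $y\in\mathcal Y$ have the same table. By (13), they satisfy $\mathcal F(y)\le f_*+\varepsilon+o(1)$ and $Rv(y)=Rv+o(1)$. From now on, sums run over main cells. For each such cell, and any clusters $j,k$ present in it,

$$s_\ell g_\ell=m(1-v)(1+o(1/R)),\qquad \operatorname{tr}(\Sigma_j\Sigma_k)=(1+o(1))F_\ell^2 . \tag{14}$$

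In particular, $s_\ell=(1+o(1))m/\gamma_k$ for each cluster $k$ present in the cell. Put
$$h_\ell=\frac{E_\ell}{s_\ell}=R+\sum_kw_{\ell k}\log\frac{\pi_k\gamma_k}{w_{\ell k}}+o(1),\qquad t_\ell=\sqrt{2s_\ell(h_\ell-\varepsilon)} .$$
By (14) and a Taylor expansion,
$$\sqrt2F_\ell t_\ell=mT\,[\,2R-Rv+(h_\ell-R)-\varepsilon+o(1)\,].$$
Summing, and using $mw_{\ell k}=(1+o(1))n_{\ell k}\gamma_k$,
$$\sum_\ell\sqrt2F_\ell t_\ell=B_0-L\tau+nT\,[\,H(y)-Rv(y)-\varepsilon+o(1)\,].$$
It thus suffices to prove that w.h.p.

$$\max_{y\in\mathcal Y}\sum_\ell U_\ell\ge\sum_\ell\sqrt2F_\ell t_\ell-o(nT). \tag{15}$$

**Step 2: first moment.** Fix a constant $b\in(0,0.1]$, small in terms of $\varepsilon$, with $\mathsf h(b)\le\varepsilon/40$. Let $Z_S=U_S/(\sqrt2F_S)$, which has variance one. For $A\subset S$, put
$$\rho_A=\frac{|A|F_A}{|S|F_S},\qquad Y_A=Z_S-\rho_AZ_A .$$
Then $\rho_AZ_A$ is the part of the centered quadratic form $Z_S$ with both indices in $A$. Hence $Y_A$ is uncorrelated with $Z_A$, and
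$$\operatorname{Var}Y_A=\operatorname{Cov}(Y_A,Z_S)=1-\rho_A^2.$$

Consider a main cell $S$ with parameters $s,h,t$. Call it *good* if $Z_S\ge t$ and

$$tY_A\ge\tfrac78t^2(1-\rho_A^2)-8s\,\mathsf h(b)\quad\text{for all }A\subset S\text{ with }|A|\ge(1-b)s. \tag{16}$$

Tilt the law of $\zeta$ by $e^{\theta Z_S}$, where $\theta=t+3=O(\sqrt{mR})$. The matrices of $\theta Z_S$ and $tY_A$ have norm $O(\eta)$. The second derivative of the cumulant generating function of $Z_S$ lies in $[1,1+C\eta]$ on $[0,\theta]$. By Chebyshev's inequality, the event
$$t\le Z_S\le\theta(1+C\eta)+3$$
has tilted probability at least $7/9$.

By (8), the tilted expectation of $e^{-tY_A/4}$ is at most
$$\exp\big\{-\tfrac7{32}t^2(1-\rho_A^2)+O(\eta t^2)\big\}.$$
So each inequality in (16) fails with tilted probability at most $\exp\{-2s\mathsf h(b)+o(s)\}$. There are at most $e^{s\mathsf h(b)}$ of them. Undoing the tilt,
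$$\mathbb P(S\text{ is good})\ge\exp\{-t^2/2-O(\eta t^2+t)\}.$$

Let $\mathcal A_y$ be the event that all main cells of $y$ are good. Both $\eta nR$ and $L\sqrt{mR}$ are $o(n/R)$, so independence gives

$$\mathbb P(\mathcal A_y)\ge\exp\Big\{-\frac12\sum_\ell t_\ell^2-o(n/R)\Big\}. \tag{17}$$

**Step 3: pairs of partitions.** Fix $y,y'\in\mathcal Y$, and call the nonempty intersections of their main cells *pieces*. For a centered quadratic form $X$, let $\mathcal PX$ retain the terms whose two indices lie in the same piece.

Suppose that $X$ involves only pairs within cells of $y$, and $X'$ only pairs within cells of $y'$. Then $\operatorname{Cov}(X,X')=\operatorname{Cov}(\mathcal PX,\mathcal PX')$, and so

$$\operatorname{Var}(X+X')\le\operatorname{Var}X+\operatorname{Var}\mathcal PX+\operatorname{Var}X'+\operatorname{Var}\mathcal PX'. \tag{18}$$

For a main cell $S$ of $y$, let $q=\operatorname{Var}\mathcal PZ_S$, which is the sum of $\rho_A^2$ over its pieces. We choose a form $X_S$ and a number $x_S$ such that $X_S\ge x_S$ when $S$ is good, and put
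$$\Delta_S=t^2+\operatorname{Var}X_S+\operatorname{Var}\mathcal PX_S-2x_S .$$

*Case I: some piece $A$ has size $(1-u)s$ with $u\le b$.* Take
$$X_S=\tfrac t2(Z_S+Y_A)=\tfrac t2\rho_AZ_A+tY_A,\qquad x_S=\tfrac12t^2+\tfrac7{16}t^2(1-\rho_A^2)-4s\,\mathsf h(b).$$
Here $\operatorname{Var}X_S=t^2\rho_A^2/4+t^2(1-\rho_A^2)$ and $\operatorname{Var}\mathcal PX_S=t^2\rho_A^2/4+t^2(q-\rho_A^2)$. Therefore
$$\Delta_S=\frac{t^2}2\Big[1-\frac34(1-\rho_A^2)+2(q-\rho_A^2)\Big]+8s\,\mathsf h(b).$$
By (14), $1-\rho_A^2=(1+o(1))(2u-u^2)$ and $q-\rho_A^2\le(1+o(1))u^2$. As $u\le0.1$, the bracket is at most $1-u$. Hence

$$\Delta_S\le|A|(h-\varepsilon)+8s\,\mathsf h(b). \tag{19}$$

*Case II: all pieces are smaller than $(1-b)s$.* Take $X_S=tZ_S/(1+q)$ and $x_S=t^2/(1+q)$. Then
$$\Delta_S=\frac{t^2}{2}\phi(q),\qquad \phi(q)=\frac{2q}{1+q}.$$
Let $\beta s$ be the number of points in pieces larger than $s/R^3$, and let $\alpha=\min(\beta,1-b)$. By (14), $q\le(1+o(1))(R^{-3}+\alpha\beta)$. The function $\phi$ is increasing and concave, vanishes at zero, and satisfies
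$$\phi(\alpha\beta)\le\beta\,\frac{2\alpha}{1+\alpha^2}\le\beta(1-b^2/2).$$
Since $t^2/2=s(R+O(1))$, for large $n$ we get

$$\Delta_S\le3s/R^2+(1-b^2/4)\beta sR. \tag{20}$$

Let $\Delta(y,y')=\sum_S\Delta_S$, and make the same choices for the cells of $y'$. The sum of all the chosen forms has matrix norm $O(\eta)$ and variance $O(nR)$. Markov's inequality, (8) and (18) give
$$\mathbb P(\mathcal A_y\cap\mathcal A_{y'})\le\exp\Big\{-\sum_\ell t_\ell^2+\tfrac12\Delta(y,y')+\tfrac12\Delta(y',y)+o(n/R)\Big\}.$$
Let $N=\sum_{y\in\mathcal Y}1_{\mathcal A_y}$. By (17) and Cauchy–Schwarz,

$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le e^{o(n/R)}\,\mathbb E_{y,y'}e^{\Delta(y,y')}, \tag{21}$$

where $y,y'$ are independent and uniform on $\mathcal Y$.

**Step 4: averaging over the second partition.** Fix $y$, and let $n_k'=\sum_\ell n_{\ell k}=(1+o(1))n_k$. Assign each non-leftover point of cluster $k$ independently to main cell $\ell'$ with probability $n_{\ell'k}/n_k'\le C/L$.

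Conditioned on the prescribed table, this assignment is uniform on $\mathcal Y$. That table is a mode of the product multinomial law, so its probability is at least $(e(m+1))^{-KL}=e^{-o(n/R)}$. We may therefore use the independent assignment in (21). The variables $\Delta_S$ depend only on how each $S$ is cut into pieces, and they are now independent.

Consider Case I. Let $A\subset S$ have size at least $(1-b)s$ and composition $w_A$. By Gibbs' inequality, all of $A$ receives a given label $\ell'$ with probability
$$\prod_{i\in A}\frac{s_{\ell'}w_{\ell'z_i}}{n'_{z_i}}\le\exp\Big\{-|A|\sum_kw_{Ak}\log\frac{n_k'}{s_{\ell'}w_{Ak}}\Big\}.$$
If this probability is nonzero, the two cells share a cluster, so $s_{\ell'}=(1+o(1))s$. Also $w_A$ is within $O(b)$ of the composition of $S$. Apart from the common term $\log(n/s)$, the sum in the exponent is uniformly continuous in $w_A$. For small $b$ and large $n$, the probability is thus at most $e^{-|A|(h-\varepsilon/2)}$.

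Summing over $A$ and $\ell'$ and using (19), the contribution of Case I to $\mathbb Ee^{\Delta_S}$ is at most
$$L\exp\{9s\,\mathsf h(b)-0.45\,\varepsilon s\}\le1 .$$

In Case II, either $\beta=0$, or $\beta\ge R^{-3}$ and some $\beta s$ points receive labels from a set of at most $R^3$ labels. A given positive value of $\beta$ thus has probability at most
$$L^{R^3}\binom{s}{\beta s}\Big(\frac{CR^3}{L}\Big)^{\beta s}\le\exp\{R^4-\beta s(R-O(\log R))\}.$$
By (20), Case II contributes at most $(s+1)\exp\{R^4+3s/R^2\}$.

Since $m\gg R^5$, the two cases give $\log\mathbb Ee^{\Delta_S}\le o(m/R)$. The right side of (21) is therefore $e^{o(n/R)}$, and
$$\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge e^{-o(n/R)}.$$

**Step 5: amplification.** Write $\sum_\ell U_\ell=\zeta^\top M_y\zeta-\operatorname{tr}M_y$. Here $M_y\succeq0$, $\|M_y\|_{\rm op}\le\sigma^2$ and $\|M_y\|_F^2\le CLF^2$. Gaussian concentration and a union bound over $L^n$ label vectors show that, with probability at least $1-e^{-n}$,
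$$\max_y\|M_y\zeta\|\le CF\sqrt L+\sigma^2\sqrt{2n(R+1)}\le C'F\sqrt L .$$

Let $\mathcal G$ be the set of $\zeta$ for which this bound holds and $N>0$. It has Gaussian measure at least $e^{-o(n/R)}$. By concentration of the distance to $\mathcal G$, w.h.p. there is $\zeta_0\in\mathcal G$ with $\|\zeta-\zeta_0\|=o(\sqrt{n/R})$.

Choose $y$ such that $\mathcal A_y$ holds at $\zeta_0$. By convexity,
$$\zeta^\top M_y\zeta\ge\zeta_0^\top M_y\zeta_0-2\|M_y\zeta_0\|\,\|\zeta-\zeta_0\|\ge\zeta_0^\top M_y\zeta_0-o\big(F\sqrt{nL/R}\big).$$
As $F\sqrt{nL/R}=nT$, this proves (15). □

## C Remaining proofs

### C.1 Proof of Corollary 1

The normalized points are $a_ie_i$, where $e_i=\Sigma_{z_i}^{1/2}\zeta_i$ and $a_i=1/\|e_i\|$. Here $\tau=1$. Their k-means cost is $n-\widetilde B(y)$, where
$$\widetilde B(y)=\sum_\ell\frac1{s_\ell}\Big\|\sum_{i\in S_\ell}a_ie_i\Big\|^2.$$
It suffices to show that $\max_y|\widetilde B(y)-B(y)|=o_P(nT)$, for then the gaps for $(a_ie_i)$ and $(e_i)$ differ uniformly by $o_P(1)$.

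Put $\chi_s=2s\log(en/s)$, which increases on $[1,n]$. By (7) and a union bound, w.h.p.
$$|U_A|\le\psi_{|A|}:=C\big(F\sqrt{\chi_{|A|}}+\sigma^2\chi_{|A|}\big)\quad\text{for all nonempty }A\subset[n].$$
Since $\tau=1$, we have $F^2\le\sigma^2$, and hence $F\le D^{-1/2}$. Also $\log n=R+\log m\ll m/R$. Taking singletons for $A$ gives
$$\kappa:=\max_i|a_i-1|\le CF\sqrt{\log n}.$$
Consequently $\kappa R=o(1)$ and $\kappa L=o(nT)$.

Let $G=(\langle e_i,e_j\rangle)_{i,j}-I_n$, so that $1_A^\top G1_A=|A|U_A$. For a cell $S$ of size $s$, polarization gives $|1_A^\top G1_{A'}|\le Cs\psi_s$ for all $A,A'\subset S$. By bilinearity,
$$|u^\top Gu'|\le Cs\psi_s\|u\|_\infty\|u'\|_\infty$$
for all vectors $u,u'$ supported on $S$.

Let $a_S$ be the restriction of $(a_i)$ to $S$. The contribution of $S$ to $\widetilde B-B$ is
$$\frac1s(a_S-1_S)^\top G(a_S+1_S)+\frac1s\sum_{i\in S}(a_i^2-1)=O(\kappa\psi_s+\kappa).$$
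Finally $\sum_\ell\chi_{s_\ell}\le2n(R+1)$, so Cauchy–Schwarz gives $\sum_\ell\psi_{s_\ell}=O(nTR)$. The total difference is $O(\kappa R\,nT+\kappa L)=o(nT)$. □

### C.2 Proof of Proposition 1

Assumption 1(c) is not used here. We still have $W(y)=\sum_i\|e_i\|^2-B(y)$. In this proof $\pi$ is the usual constant and $\gamma_E$ is Euler's constant. Let $\beta_L$ be the expected maximum of $L$ independent standard normal variables. The classical expansion is
$$\beta_L^2=2R-\log(4\pi R)+2\gamma_E+o(1).$$

*Lower bound on the optimum.* Let the intersection have dimension $r_0\ge r/2$ and projection $P_0$. Draw independent $u_1,\dots,u_L\sim N(0,P_0)$. Set $\xi_\ell=\beta_Lu_\ell/\sqrt{r_0}$ and $y_i=\arg\max_\ell\langle e_i,u_\ell\rangle$. Since centroids are optimal centers,
$$B(y)\ge\sum_i\big(2\langle e_i,\xi_{y_i}\rangle-\|\xi_{y_i}\|^2\big).$$
Conditioning on $e_i$ gives
$$\mathbb E\langle e_i,u_{y_i}\rangle=\beta_L\,\mathbb E\|P_0e_i\|,\qquad \mathbb E\|u_{y_i}\|^2=r_0+O(R).$$
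Thus $\mathbb E\max_yB(y)\ge n(\beta_L^2-O(R^2/r_0))$. The function $\sqrt{\max_yB(y)}$ is 1-Lipschitz in $\zeta$, so its variance is at most one. Hence every minimizer $\widehat z$ satisfies

$$B(\widehat z)/n\ge2R-\log(4\pi R)+2\gamma_E-o_P(1). \tag{22}$$

*Upper bound in terms of the labels.* Let $a(p)$ be the mean of a standard normal variable conditioned on its upper tail of probability $p$. Jensen's inequality gives $a(p)^2\le2\log(1/p)$, and Mills' ratio gives
$$a(p)^2=2\log(1/p)-\log(4\pi\log(1/p))+2+o(1)\quad\text{as }p\to0 .$$
The expected sum of the $s$ largest among $n_k$ standard normal variables is at most $s\,a(s/n_k)$.

We apply the Sudakov–Fernique inequality, in the form
$$\mathbb E\max_{u\in\mathcal U}\|G^\top u\|\le\mathbb E\max_{u\in\mathcal U}\langle g,u\rangle+\sqrt r,$$
where $\mathcal U$ is a finite set of unit vectors and $G\in\mathbb R^{n_k\times r}$, $g\in\mathbb R^{n_k}$ are standard Gaussian. Together with Gaussian concentration, it shows that w.h.p. every subset $S$ of a cluster $k$ satisfies
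$$|S|^{-1/2}\Big\|\sum_{i\in S}e_i\Big\|\le\sqrt{|S|}\;a(|S|/n_k)+\sqrt r+2\sqrt{\log n}.$$

Let $p_i$ be the fraction of cluster $z_i$ that lies in the cell of $i$, and let $\operatorname{av}$ denote the average over $i$. Put $Y_i=\log(1/p_i)$. Then
$$\operatorname{av}Y_i\le R-\mathsf I,\qquad \operatorname{av}(Y_i-R)_+\le\operatorname{av}e^{Y_i-R}\le1,$$
where $\mathsf I$ is the empirical mutual information between $z$ and $\widehat z$.

Splitting cells according to the true labels can only increase $B$. By Minkowski's inequality and $R(r+\log n)\ll m$,
$$B(\widehat z)/n\le\operatorname{av}a(p_i)^2+o(1).$$
With (22) and $a(p_i)^2\le2Y_i$, this gives $\operatorname{av}(R-Y_i)_+=O(\log R)$. So only a fraction $O(R^{-1/2}\log R)$ of the points have $Y_i<R-\sqrt R$. Use $a(p_i)^2\le2Y_i$ for these points and the expansion of $a$ for the others. This yields
$$B(\widehat z)/n\le2R-2\mathsf I-\log(4\pi R)+2+o(1).$$

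Comparing with (22), we get $\mathsf I\le1-\gamma_E+o_P(1)$. Fano's inequality now gives
$$\mathsf h(\mathrm{Miss})\ge\log2-1+\gamma_E-o_P(1).$$
The constant on the right exceeds $0.27$, while $\mathsf h(0.07)<0.26$. Hence $\mathrm{Miss}\ge0.07$ w.h.p. □
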